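# Beyond Double Robustness for Causal Derivative Effects: Sharp Rates With and Without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of a dose-response curve measures the causal effect of a small change in a continuous treatment. Zhang and Chen (2025) proved that doubly robust (DR) kernel estimators of this derivative are asymptotically normal, with or without positivity, when a product of nuisance errors divided by the bandwidth is negligible. We weaken this requirement in both settings. Under positivity, we remove the inverse bandwidth and determine the minimax rate for black-box nuisance estimates. Without positivity, under their additive confounding model, we show that the violation itself permits robustness of arbitrarily high order. Suppose the treatment is a function of the covariates plus bounded independent noise, whose unknown density has $k+1\ge3$ derivatives inside its support. For polynomially small $r_g$, the minimax rate is then $n^{-2/7}+r_\mu r_g^k$, where $r_\mu$ and $r_g$ are the errors of the outcome and treatment regressions. For smooth noise, any polynomial uniform rate for the treatment regression therefore yields valid inference at the one-dimensional rate, with no outcome model.

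## 1 Introduction

This paper asks how accurately nuisance functions must be estimated for inference on the derivative effect $\theta(t)=m'(t)$. Here $m(t)=\mathbb E[Y(t)]$ is the dose-response curve of a continuous treatment $T$ that is confounded by covariates $S$.

Let $r_\mu$, $r_\beta$ and $r_p$ be the $L_2$ errors of estimators of the outcome regression, its derivative in the dose, and the treatment density. Let $h$ be the bandwidth and $\sigma_n=(nh^3)^{-1/2}$ the order of the standard error. Under positivity, Theorem 1 of Zhang and Chen (2025) establishes asymptotic normality of a DR estimator when

$$r_\beta r_p+\frac{r_\mu r_p}{h}=o(\sigma_n).\tag{1}$$

Their Theorem 6 replaces positivity by an additive confounding model. It requires (1) for the joint density, together with a rate condition on an estimated interior density.

Condition (1) is demanding. With an inconsistent outcome model, it asks for a multivariate density estimate converging faster than $n^{-1/3}$. It also asks no less without positivity than with it. We show that (1) can be improved by a power of $n$, and that much more is possible when positivity fails.

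### 1.1 Contributions and Outline of the Paper

**1. Sharp double robustness:** In Section 3, we replace $r_\mu r_p/h$ in (1) by $r_\mu\min\{r_p/h,\,r_p^{2/3}\}$, in both settings and without extra smoothness (Theorem 1). The resulting rate is minimax optimal (Theorem 2).

**2. Higher-order robustness without positivity:** In Section 4, we construct an estimator whose nuisance remainder is $r_\mu\rho_k$ (Theorem 3). Here $\rho_k$ is the distance from the true treatment density to the span of the fitted density and its first $k-1$ derivatives. The coefficients in this span may depend arbitrarily on $S$ and are never estimated. The method needs an angle condition, which a violation of positivity supplies for every $k$ (Proposition 4).

**3. The minimax rate under bounded treatment noise:** For $T=g(S)+E$ with bounded independent noise, we obtain the rate $n^{-2/7}+r_\mu r_g^k$ and a matching lower bound (Theorems 5 and 6). This class contains the design without positivity simulated by Zhang and Chen (2025).

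### 1.2 Other Related Works

DR estimators of $m(t)$ were developed by Kennedy et al. (2017) and Colangelo and Lee (2020). Zeng et al. (2025) estimate $\theta(t)$ under positivity, and Guo et al. (2019) estimate the derivative of an additive component with decorrelated weights. These are first-order corrections. Higher-order influence functions give faster rates for $m(t)$ by using smoothness in the covariates (Bonvini and Kennedy, 2022; Zhang, Liu and Zhang, 2026), which we do not assume. Without positivity, identification under additivity is studied by Zhang, Chen and Giessing (2024), and bounds without additivity by Verdinelli and Wasserman (2026).

The closest precedents for Section 4 concern a finite-dimensional parameter. Projecting out higher derivatives of a likelihood appears in Waterman and Lindsay (1996) and Bonhomme et al. (2024). For the slope in a partially linear model, Mackey et al. (2018) and Jin et al. (2025) obtain higher-order robustness from non-Gaussian treatment noise. Jin et al. also prove that Gaussian noise rules it out, and they use cumulants to undo the error in fitted residuals. We borrow the projection idea, and equation (14) below adapts the residual correction. What is new is the treatment of a nonparametric curve, its recovery through the failure of positivity, and the sharp dependence on the smoothness of the unknown noise density.

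Our lower bounds are structure-agnostic in the sense of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). They use cellwise random perturbations, as in Robins et al. (2009).

### 1.3 Notations

We write $\mathbb P_n$ for the empirical mean, $\mathrm P$ for the population mean, and $\|\cdot\|_{L_2}$ for the $L_2(\mathrm P)$ norm. We fix a dose $t$ and a compact interval $I\supset[t-\delta_0,t+\delta_0]$, where $\delta_0>0$, and put $I_h=[t-h,t+h]$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $I$, and $\partial$ is differentiation in the dose.

Nuisance estimates and weights come from an independent sample, on which we condition. They and $\mathrm P$ may change with $n$, while the constant $C$ in the assumptions stays fixed. Our upper bounds are therefore uniform over the stated classes. The symbol $\lesssim$ hides constants that do not depend on $n$.

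## 2 Basic Framework

We observe i.i.d. copies $(Y_i,T_i,S_i)$, $i\le n$, of $(Y,T,S)$, where $S$ takes values in an arbitrary measurable space. Let $p_s$ be the density of $T$ given $S=s$. Put $\mu(u,s)=\mathbb E[Y(u)\mid S=s]$, $\beta=\partial\mu$ and $\epsilon=Y-\mu(T,S)$.

**Assumption 1** (Basic conditions).

(a) Consistency and ignorability hold, so that $\mathbb E(\epsilon\mid T,S)=0$.

(b) On $I$, the function $\mu(\cdot,s)$ and its first three derivatives are continuous and bounded by $C$, and $p_s\le C$.

(c) $\mathbb E(\epsilon^2\mid T,S)\ge1/C$ and $\mathbb E(|\epsilon|^{2+\delta_1}\mid T,S)\le C$ for a fixed $\delta_1\in(0,2]$.

(d) The kernel $K$ is a bounded symmetric density on $[-1,1]$. The bandwidth satisfies $nh^3\to\infty$ and $nh^7=O(1)$.

Without positivity, we use the additive confounding model

$$\mu(u,s)=m(u)+\eta(s).\tag{2}$$

The estimates $\hat\mu(t,\cdot)$ and $\hat\beta(t,\cdot)$ are bounded by $C$ and satisfy

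$$\|\hat\mu(t,S)-\mu(t,S)\|_{L_2}\le r_\mu,\qquad \|\hat\beta(t,S)-\beta(t,S)\|_{L_2}\le r_\beta.$$

These errors need not tend to zero. With $\kappa_j=\int v^jK(v)\,dv$, define

$$L_h(u)=\frac{u-t}{\kappa_2h^3}K\Big(\frac{u-t}{h}\Big),\qquad \theta_h=\int L_h(u)m(u)\,du.$$

The integrals of $L_h$ against $1$, $u-t$ and $(u-t)^2$ are $0$, $1$ and $0$. Hence $\theta_h-\theta(t)=O(h^2)$. For a fixed curve this bias equals $h^2\kappa_4m'''(t)/(6\kappa_2)+o(h^2)$. If $nh^7\to0$, then $\theta_h$ can be replaced by $\theta(t)$ in the limit theorems below, which gives Wald confidence intervals.

## 3 Sharp Inference on $\theta(t)$ With Positivity

We allow a covariate weight $w$, so that the result also covers trimming under model (2).

**Assumption 2** (Positivity on the weighted population). The weight $w(s)\in[0,1]$ satisfies $\mathbb Ew(S)\ge1/C$. If $w(s)>0$, then on $I$ we have $p_s\ge1/C$, and $p_s$ has three continuous derivatives bounded by $C$. Either $w\equiv1$ or (2) holds.

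Let $r_p\in(0,1]$ be a known number such that

$$\sup_{u\in I}\big\|\mathbb 1_{\{w(S)>0\}}[\hat p_S(u)-p_S(u)]\big\|_{L_2}\le Cr_p.$$

The estimate $\hat p_s$ need not be smooth.

• **Smoothed density:** If $r_p\le h^3$, let $\tilde p_s$ be $\hat p_s$ clipped to $[1/C,C]$. Otherwise, let

$$\tilde p_s(u)=\pi_0(s)+\pi_1(s)(u-t)+\tfrac12\pi_2(s)(u-t)^2$$

be the least squares quadratic approximation of $\hat p_s$ on $|u-t|\le\delta_0r_p^{1/3}$, with $\pi_0$ clipped to $[1/C,C]$ and $\pi_1,\pi_2$ clipped to $[-C,C]$.

• **Smoothed DR estimator:** Insert $\tilde p$ into the score of Zhang and Chen (2025):

$$\varphi=\frac{L_h(T)}{\tilde p_S(T)}\big[Y-\hat\mu(t,S)-(T-t)\hat\beta(t,S)\big]+\hat\beta(t,S),\qquad \hat\theta_{\rm SDR}=\frac{\mathbb P_n(w\varphi)}{\mathbb P_nw}.$$

### 3.1 Asymptotic Theory

**Theorem 1** (Asymptotic properties of $\hat\theta_{\rm SDR}$). *Under Assumptions 1 and 2, $\hat\theta_{\rm SDR}-\theta_h=O_P(\sigma_n+\Delta_n)$, where*

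$$\Delta_n=r_\beta r_p+(r_\mu+h^2)\min\{r_p/h,\ r_p^{2/3}\}.$$

*If $\Delta_n=o(\sigma_n)$, then with $\hat V=h^3\,\mathbb P_n(w^2\varphi^2)/(\mathbb P_nw)^2$,*

$$\sqrt{nh^3/\hat V}\,\big(\hat\theta_{\rm SDR}-\theta_h\big)\xrightarrow{d}\mathcal N(0,1).$$

The proof is in Appendix B. The $h^2$ term in $\Delta_n$ is negligible whenever $r_p\to0$ or $nh^7\to0$.

Take $h=n^{-1/5}$, as Zhang and Chen recommend. If all three errors have order $r$, then (1) requires $r=o(n^{-1/5})$, whereas Theorem 1 requires $r=o(n^{-3/25})$. If $\hat p$ is inconsistent, the requirement on $r_\mu$ relaxes from $o(n^{-2/5})$ to $o(n^{-1/5})$.

**Remark 1.** The gain uses a known bound $r_p$ that is valid on a window wider than $I_h$. Under (2), the weight $w$ need not converge, but the units it retains must satisfy positivity near $t$.

### 3.2 Minimax Optimality

**Theorem 2** (Lower bound under positivity). *Let $C$ be sufficiently large, and suppose $\max\{r_\mu,n^{-2/7}\}\le r_\beta\le1$. There are nuisance estimates and a constant $c>0$ such that every estimator $\hat\theta$ satisfies*

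$$\sup_{\mathrm P}\ \mathrm P\Big\{|\hat\theta-\theta(t)|\ge c\big(n^{-2/7}+r_\beta r_p+r_\mu r_p^{2/3}\big)\Big\}\ge\frac13.$$

*The supremum is over distributions satisfying the three error bounds and Assumptions 1 and 2 with $w\equiv1$.*

Theorem 1 attains this rate with $h=n^{-1/7}$. The proof of Theorem 2 is also in Appendix B.

## 4 Higher-Order Inference on $\theta(t)$ Without Positivity

We now assume (2) and fix an integer $k\ge1$.

The construction is motivated by Taylor's formula. Suppose $\hat p_s$ has the right shape but is misplaced by $x(s)$. A weight orthogonal to $\hat p_s,\ldots,\partial^{k-1}\hat p_s$ should then have conditional mean of order $|x(s)|^k$.

Such weights may also remove the signal. If $p_s$ is Gaussian, then $u\,p_s(u)$ is a linear combination of $p_s$ and $\partial p_s$, so a linear dose-response curve becomes invisible. This cannot happen when $p_s$ vanishes on an interval. In that case the relation $m\,p_s=\sum_jc_j\partial^jp_s$ is a linear differential equation for $p_s$ with zero initial data.

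### 4.1 Projected Estimators of $m$ and $\theta(t)$

The density may jump at the boundary of its support, so we take derivatives in the sense of distributions. Let $H_0^k$ be the completion of the smooth functions supported in the interior of $I$ under the norm $\|\partial^k\cdot\|_2$. Let $H^{-k}$ be its dual, with norm $\|\cdot\|_{-k}$, and let $\mathcal G:H^{-k}\to H_0^k$ be the Riesz map. Repeated integration gives

$$\|q\|_{-k}\lesssim\int_I|q|,\qquad \|\partial^jq\|_{-k}\lesssim\|q\|_2\ \ (j\le k),\qquad \|\mathcal Gq\|_\infty\lesssim\|q\|_{-k}.\tag{3}$$

Suppose $|\hat p_s|\le C$. Let $\omega_s:I\to[0,1]$ be a continuous cutoff such that $\hat p_s$ has $k$ continuous derivatives, bounded by $C$, on $O_s=\{\omega_s>0\}$. For elements of $H^{-k}$ that are square-integrable functions on $O_s$, set

$$\langle q,q'\rangle_s=\int\omega_s^2qq'+\langle q,q'\rangle_{-k},\qquad \mathcal R_sq=\omega_s^2q+\mathcal Gq.$$

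Then $\mathcal R_sq$ is a function, which we extend by zero outside $I$. It satisfies

$$\int(\mathcal R_sq)\,q'=\langle q,q'\rangle_s\ \text{ for }q'\in L_2(I),\qquad \|\mathcal R_sq\|_2\lesssim\|q\|_s.\tag{4}$$

Let $\mathcal Q_s=\operatorname{span}\{\partial^j\hat p_s:0\le j<k\}$. Let $\Gamma_s$ be the Gram matrix of these $k$ vectors and $\Pi_s$ the orthogonal projection onto $\mathcal Q_s$, both for $\langle\cdot,\cdot\rangle_s$. Write $Y^*=Y-\hat\mu(t,S)$ and $\mathbb 1_I=\mathbb 1_{\{T\in I\}}$.

• **Pilot curve:** Let $\mathbb V$ be the space of piecewise quadratic functions on $N=\lceil n^{1/7}\rceil$ equal subintervals of $I$. Define the instruments

$$Z_\phi=\big[\mathcal R_S(1-\Pi_S)(\phi\hat p_S)\big](T).$$

Let $\hat m\in\mathbb V$ solve the square linear system

$$\mathbb P_n\big[\mathbb 1_I\{Y^*-\hat m(T)\}\big]=0,\qquad \mathbb P_n\big[Z_\phi\{Y^*-\hat m(T)\}\big]=0\ \text{ for all }\phi\in\mathbb V\text{ with }\textstyle\int_I\phi=0.\tag{5}$$

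• **Projected local quadratic estimator:** With $v=(u-t)/h$, put

$$\mathbf x(u)=(1,v,v^2)^\top,\qquad \ell(u,s)=w(s)h^{-1}K(v)\mathbf x(u),$$

with coordinates indexed by $l=0,1,2$. Let $a_l(s)\in\mathcal Q_s$ solve

$$\langle a_l(s),q\rangle_s=\int\ell_l(u,s)q(u)\,du\quad\text{for all }q\in\mathcal Q_s,\tag{6}$$

and let $\alpha_l(\cdot,s)=\mathcal R_sa_l(s)$. With $\hat M=\mathbb P_n[\ell\,\mathbf x(T)^\top]$, define

$$\hat\gamma=\hat M^{-1}\,\mathbb P_n\big[\ell\,Y^*-\alpha\,\{Y^*-\hat m(T)\}\big],\qquad \hat\theta_k=\hat\gamma_1/h.$$

This is local quadratic regression with one correction term. Both steps use the same sample, and neither requires $\hat\beta$ or division by a density estimate.

### 4.2 Asymptotic Theory

**Assumption 3** (Local regularity and consistency).

(a) The weight $w(s)\in[0,1]$ satisfies $\mathbb Ew(S)\ge1/C$, and $\mathrm P(T\in I)\ge1/C$.

(b) If $w(s)>0$, then $I_h\subset O_s$ and $\lambda_{\min}(\Gamma_s)\ge1/C$. Moreover, $p_s$ is continuously differentiable on $I_h$, with $p_s\ge1/C$ and $|\partial p_s|\le C$ there.

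(c) $\mathbb E\big[\|\omega_S(\hat p_S-p_S)\|_\infty+\|\hat p_S-p_S\|_2\big]\to0$.

**Assumption 4** (Angle condition). For all $\phi\in L_2(I)$ with $\int_I\phi=0$,

$$\mathbb E\|(1-\Pi_S)(\phi\hat p_S)\|_S^2\ge\|\phi\|_2^2/C.$$

We measure the error of the treatment model by

$$\rho_k=\|D(S)\|_{L_2},\qquad D(s)=\inf_{q\in\mathcal Q_s}\big\{\|p_s-q\|_s+w(s)\|p_s-q\|_{C^1(I_h)}\big\},$$

where the second term is zero if $w(s)=0$. Also define

$$\bar c=\mathbb E[\mu(t,S)-\hat\mu(t,S)\mid T\in I],\qquad \xi(s)=\mu(t,s)-\hat\mu(t,s)-\bar c,\qquad p_w=\mathbb E[w(S)p_S(t)].$$

**Theorem 3** (Asymptotic properties of $\hat\theta_k$). *Under (2) and Assumptions 1, 3 and 4, the estimator is well defined with probability tending to one, and*

$$\hat\theta_k-\theta_h=\frac1{p_w}(\mathbb P_n-\mathrm P)\big[w(S)L_h(T)\{\epsilon+\xi(S)\}\big]+O_P(r_\mu\rho_k)+o_P(\sigma_n).\tag{7}$$

*The leading term is $O_P(\sigma_n)$. If $r_\mu\rho_k=o(\sigma_n)$, then*

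$$\sqrt{nh^3/\hat V_k}\,\big(\hat\theta_k-\theta_h\big)\xrightarrow{d}\mathcal N(0,1),\qquad \hat V_k=\frac{h^3\,\mathbb P_n[w^2L_h^2(Y^*-\hat\gamma_0)^2]}{\hat M_{00}^2}.\tag{8}$$

The proof is in Appendix C.

**Remark 2** (Oracle variance). Suppose that $r_\mu\to0$, that $w$ is an indicator, and that $\operatorname{Var}(\epsilon\mid T,S)=\sigma^2$. Then $nh^3$ times the variance of the leading term is $\sigma^2\int v^2K^2(v)\,dv/(\kappa_2^2p_w)+o(1)$. This is the variance of local quadratic regression on the retained units with $\eta$ known, and it does not depend on $k$.

Assumption 4 holds as soon as every dose in $I$ is received by some units for which positivity fails.

**Proposition 4** (A violation of positivity implies the angle condition). *Let the law of $S$ be fixed. Let $(\bar p_s,\bar\omega_s)$ be fixed functions with the regularity required of $(\hat p_s,\omega_s)$ in Section 4.1. Suppose that for almost every $s$,*

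$$\|\hat p_s-\bar p_s\|_2+\max_{j<k}\|\omega_s\partial^j\hat p_s-\bar\omega_s\partial^j\bar p_s\|_\infty\to0.\tag{9}$$

*Let $\mathcal S_0$ be the set of $s$ for which $\bar p_s$ vanishes almost everywhere on some open subinterval of $I$, but not on all of $I$. Then $\liminf_n\lambda_{\min}(\Gamma_s)>0$ for every $s\in\mathcal S_0$ satisfying (9). If, moreover,*

$$\inf_{u\in I}\mathbb E\big[\mathbb 1_{\{S\in\mathcal S_0\}}\,\bar\omega_S(u)^2\,\bar p_S(u)^2\big]>0,\tag{10}$$

*then Assumption 4 holds with some constant for all large $n$.*

The proof is in Appendix D.

### 4.3 The Minimax Rate Under Bounded Treatment Noise

We rescale the dose so that the noise is supported roughly on $[-1,1]$. Fix $k\ge2$, $\zeta\in(0,1/10]$ and $A\ge20\zeta$. Let $t$ be an interior point of $I=[-1+5\zeta,\ A+1-5\zeta]$.

**Assumption 5** (Bounded treatment noise). We have $T=g(S)+E$, where $E$ is independent of $S$ and has an unknown density $f$.

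(a) The density $f$ vanishes outside $[-1-\zeta,1+\zeta]$ and has total variation at most $C$. On $[-1+\zeta,1-\zeta]$, it satisfies $f\ge1/C$ and has $k+1$ continuous derivatives bounded by $C$.

(b) The variable $g(S)$ lies in $[0,A]$, and falls in each subinterval of length $\zeta$ with probability at least $1/C$.

(c) An estimate $\hat g$ satisfies $\sup_s|\hat g(s)-g(s)|\le r_g\to0$.

Jumps of $f$ at the boundary are allowed. For example, the design $T=\sin(\pi S)+\mathrm{Uniform}[-0.3,0.3]$ of Zhang and Chen (2025) satisfies (a) and (b) for every $k$ after an affine change of dose.

From $n$ further independent observations, compute the kernel density estimate $\hat f$ of the residuals $T-\hat g(S)$. Use a $C^\infty$ probability kernel supported on $[-1,1]$ and the bandwidth $b=n^{-1/(2k+3)}$. Let $\omega:\mathbb R\to[0,1]$ be continuous, equal to one on $[-1+3\zeta,1-3\zeta]$, and positive exactly on $(-1+2\zeta,1-2\zeta)$. Form $\hat\theta_k$ with

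$$\hat p_s=\hat f(\cdot-\hat g(s)),\qquad \omega_s=\omega(\cdot-\hat g(s)),\qquad w(s)=\mathbb 1_{\{|t-\hat g(s)|\le1-3\zeta\}}.$$

This requires no knowledge of $r_\mu$ or $r_g$.

**Theorem 5** (Robustness of order $k$). *Under (2) and Assumptions 1 and 5,*

$$\hat\theta_k-\theta(t)=O_P\big(\sigma_n+r_\mu r_g^k\big).$$

*The limit (8) holds if $r_\mu(r_g+b)^k=o(\sigma_n)$. When $k\ge3$, $r_\mu\to0$ or $nh^7\to0$, this condition reduces to $r_\mu r_g^k=o(\sigma_n)$.*

**Theorem 6** (Matching lower bound). *Fix $a>0$ and let $C$ be sufficiently large. Suppose $r_\mu\le1$ and $0<r_g\le n^{-a}$. There are estimates $\hat\mu,\hat g$ and a constant $c>0$ such that, for large $n$, every estimator $\hat\theta$ based on them and on $2n$ observations satisfies*

$$\sup_{\mathrm P}\ \mathrm P\Big\{|\hat\theta-\theta(t)|\ge c\big(n^{-2/7}+r_\mu r_g^k\big)\Big\}\ge\frac13.$$

*The supremum is over distributions satisfying (2), Assumptions 1 and 5, and the error bound $r_\mu$.*

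The proofs are in Appendices E and F. With $h=n^{-1/7}$, the two bounds agree without logarithmic factors. Three derivatives of the density, as assumed by Zhang and Chen, already give the remainder $r_\mu r_g^2$.

**Corollary 7** (Inference without an outcome model). *Suppose (2) and Assumptions 1 and 5(a,b) hold, and $\sup_s|\hat g(s)-g(s)|=O_P(n^{-a})$ for some $a>0$. If $k\ge3$ and $k>2/(7a)$, then (8) holds with $\hat\mu\equiv0$.*

*Proof.* We have $r_\mu\lesssim1$ and $n^{-ak}=o(n^{-2/7})=o(\sigma_n)$. Apply Theorem 5 on events of arbitrarily high probability on which $r_g\lesssim n^{-a}$. ∎

For instance, let $S$ have a density bounded above and below on $[0,1]^d$, and let $\mathbb E(T\mid S)$ be Hölder continuous. A polynomial uniform rate is then attainable (Stone, 1982). If the noise density is smooth inside its support, Corollary 7 applies for every dimension, every positive Hölder exponent, and every bounded measurable confounding function $\eta$.

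## 5 Discussion

We have found the optimal dependence on black-box nuisance errors for the derivative effect, under positivity and under additive confounding with bounded treatment noise. In the second case, the doses that a unit cannot receive are what make higher-order correction possible. Three questions remain.

**1. Constants:** Proposition 4 uses compactness and gives no explicit dependence on $k$. The finite-sample cost of a large $k$ is unknown.

**2. Other error measures and models:** Theorem 5 uses a location model and a uniform error bound for $\hat g$. Theorem 3 assumes neither, but we have bounded $\rho_k$ sharply only in that case.

**3. Smoother curves:** Our upper bounds need three derivatives of $\mu$, where Zhang and Chen assume four. The lower bounds concern the three-derivative class, and we do not claim optimality over smoother classes.

## Appendix A: Two Auxiliary Lemmas

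**Lemma A.1.** *Let $F=L_h(T)b_1(T,S)\{\epsilon+b_2(T,S)\}+b_3(S)$, where the $b_i$ are uniformly bounded and $\mathbb E[L_h^2b_1^2]\gtrsim h^{-3}$. Under Assumption 1,*

$$h^3\,\mathbb EF^2\asymp1,\qquad \frac{\sqrt n\,(\mathbb P_n-\mathrm P)F}{(\mathbb EF^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\mathbb P_nF^2}{\mathbb EF^2}\xrightarrow{P}1.$$

*Proof.* We have $|L_h|\lesssim h^{-2}\mathbb 1_{I_h}$, so $\mathbb E|F|^r\lesssim h^{1-2r}$ for $1\le r\le2+\delta_1$. Also $\mathbb EF^2\ge\mathbb E[L_h^2b_1^2\epsilon^2]\gtrsim h^{-3}$. Thus $(\mathbb EF)^2=o(\mathbb EF^2)$, and the Lyapunov ratio is $O((nh)^{-\delta_1/2})\to0$.

For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$. With $r=1+\delta_1/2$, this gives $\mathbb E|h^3(\mathbb P_n-\mathrm P)F^2|^r\lesssim(nh)^{-\delta_1/2}\to0$. ∎

**Lemma A.2.** *Let $S$ be uniform on $[0,1]$, let $\nu$ be a compactly supported law on $\mathbb R$, and let $Q(\cdot\mid s,x)$ be a Markov kernel for $(T,Y)$. Let $\mathrm P_x$ have conditional law $Q(\cdot\mid s,x(s))$ given $S=s$, and let $\bar{\mathrm P}$ have conditional law $\int Q(\cdot\mid s,x)\,\nu(dx)$. For each sample size $n$, there are priors on functions $x(\cdot)$, all with values in the support of $\nu$ and with $x(S)\sim\nu$, under which the mixture of $\mathrm P_x^{n}$ is arbitrarily close to $\bar{\mathrm P}^{n}$ in total variation.*

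*Proof.* Split $[0,1]$ into $M$ equal cells and draw independent uniform variables $U_1,\ldots,U_M$. On cell $j$, let $x(s)$ be the quantile function of $\nu$ evaluated at $(Ms+U_j)\bmod1$. Then $x(S)\sim\nu$ for every draw. Given covariates in distinct cells, the values $x(S_i)$ are i.i.d. with law $\nu$. The distance is therefore at most $n^2/M$. ∎

We combine Lemma A.2 with Le Cam's testing bound. Suppose $\theta(t)$ is constant under each of two priors, with values a distance $d$ apart, and the two mixtures are within $1/3$ in total variation. Then every estimator errs by at least $d/2$ with probability at least $1/3$ under some distribution in their supports.

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

All $L_2$ norms of density errors below are restricted to $\{w(S)>0\}$. For small $h$, $\tilde p_s$ is bounded above and away from zero on $I_h$. Put $F=w(\varphi-\theta_h)$, so that $\hat\theta_{\rm SDR}-\theta_h=\mathbb P_nF/\mathbb P_nw$. Lemma A.1 applies to $F$, the difference $F-w\varphi$ is bounded, and $\mathbb P_nw/\mathbb Ew\to1$ in probability. It therefore suffices to prove $|\mathbb EF|\lesssim\Delta_n$.

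Let $z_s=p_s/\tilde p_s-1$ and $\Lambda_s(u)=\mu(u,s)-\hat\mu(t,s)-(u-t)\hat\beta(t,s)$. In both cases of Assumption 2, $\mathbb E[w(S)\int L_h\,\mu(\cdot,S)]=\theta_h\,\mathbb Ew$. Hence

$$\mathbb EF=\mathbb E\Big[w(S)\int L_h\,z_S\,\Lambda_S\Big].$$

On $I_h$, we have

$$\Lambda_s(u)=(\mu-\hat\mu)(t,s)+(u-t)(\beta-\hat\beta)(t,s)+\tfrac12(u-t)^2\partial^2\mu(t,s)+O(h^3).\tag{11}$$

If $r_p\le h^3$, then $\|z_S(u)\|_{L_2}\lesssim r_p$. Since $\int|L_h|\lesssim1/h$, the Cauchy–Schwarz inequality gives $|\mathbb EF|\lesssim h^{-1}r_p(r_\mu+hr_\beta+h^2)=\Delta_n$.

Now let $r_p>h^3$. Least squares reproduces quadratics, and the Taylor remainder of $p_s$ on the fitting window is $O(r_p)$. Rescaling the window and applying Minkowski's inequality gives

$$\|\pi_j(S)-\partial^jp_S(t)\|_{L_2}\lesssim r_p^{1-j/3},\qquad j=0,1,2.$$

Clipping does not increase these errors. Since $h<r_p^{1/3}$, it follows that uniformly on $I_h$,

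$$\|z_S(u)\|_{L_2}\lesssim r_p,\qquad \|\partial z_S(u)\|_{L_2}\lesssim r_p^{2/3}.$$

Both $L_h$ and $(u-t)^2L_h$ integrate to zero. For the first and third terms of (11), we may thus replace $z_s(u)$ by $z_s(u)-z_s(t)$, and they contribute $O((r_\mu+h^2)r_p^{2/3})$. The other two terms contribute $O(r_\beta r_p+h^2r_p)$. ∎

### B.2 Proof of Theorem 2

Let $S$ be uniform on $[0,1]$ and $Y$ be binary. Take $\hat\mu=1/2$, $\hat\beta=0$ and $\hat p_s=1/|I|$. Let $\chi$ be a smooth odd function supported in $[-\delta_0,\delta_0]$ with $\chi'(0)=1$, and let $c_0>0$ be small.

For a function $x(s)\in\{-1,1\}$ with $\mathbb Ex(S)=0$, and functions $\phi,\psi$ on $I$ with $\int\phi=0$, consider

$$p_s(u)=\frac{1+x(s)\phi(u)}{|I|},\qquad \mu(u,s)=\tfrac12+x(s)\psi(u).$$

Here $\theta(t)=0$. Averaging $p_s$ and $p_s\mu$ over a uniform sign gives the law $\bar{\mathrm P}$ with $p_s=1/|I|$ and $\mu=1/2+\phi\psi$. Its derivative effect is $(\phi\psi)'(t)$. We make two choices:

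- $\phi(u)=c_0r_p\,\chi((u-t)/r_p^{1/3})$ and $\psi=c_0r_\mu$ give the separation $c_0^2r_\mu r_p^{2/3}$.
- $\phi(u)=c_0r_p\,\chi'(u-t)$ and $\psi(u)=c_0r_\beta(u-t)$ give the separation $c_0^2r_\beta r_p$.

In both cases all derivatives up to order three are bounded, and the perturbed laws obey the error bounds. So does $\bar{\mathrm P}$, because $(\phi\psi)(t)=0$ and $|(\phi\psi)'(t)|\le r_\beta$. Lemma A.2 and the testing bound yield these two terms.

Finally, keep $p_s=1/|I|$ and compare $\mu=1/2$ with

$$\mu(u,s)=\tfrac12+c_0n^{-3/7}\chi\big(n^{1/7}(u-t)\big).\tag{12}$$

Both laws are admissible. The Kullback–Leibler divergence of the samples is $O(c_0^2)$, and the separation is $c_0n^{-2/7}$. Taking the largest of the three bounds proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Put $m^*(u)=m(u)-m(t)+\bar c$ and $U=\epsilon+\xi(S)$. By (2), $Y^*=m^*(T)+U$. The function $\xi$ is bounded, $\|\xi\|_{L_2}\lesssim r_\mu$, and $\mathbb E[\mathbb 1_IU]=0$. Write $\varepsilon_n=r_\mu\rho_k+n^{-3/7}$.

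### C.1 Rate of Convergence of the Pilot Curve

We show that

$$\mathbb P_n\big[\mathbb 1_I\,|\hat m(T)-m^*(T)|\big]=O_P(\varepsilon_n).\tag{13}$$

Choose $m_N\in\mathbb V$ with $\|m^*-m_N\|_\infty\lesssim N^{-3}$, and set $U'=U+(m^*-m_N)(T)$ on $\{T\in I\}$. The following bounds are uniform over $\phi\in\mathbb V$ with $\|\phi\|_2=1$ and $\int\phi=0$.

*Population bounds.* Let $y_s=(1-\Pi_s)(\phi\hat p_s)$. Then $\|y_s\|_s\lesssim1$ and $y_s\perp\mathcal Q_s$. By (4), $\mathbb E[Z_\phi\mid S=s]=\langle y_s,p_s-q\rangle_s$ for every $q\in\mathcal Q_s$. Taking $q=\hat p_s$ and using Assumption 3(c) gives $\mathbb EZ_\phi=o(1)$. Taking the infimum over $q$ gives

$$|\mathbb E[Z_\phi U']|\lesssim r_\mu\rho_k+N^{-3}.$$

Next,

$$\mathbb E[Z_\phi\,\phi(T)]=\mathbb E\|y_S\|_S^2+\mathbb E\langle y_S,\phi(p_S-\hat p_S)\rangle_S\ge1/C-o(1).$$

This uses Assumptions 3(c) and 4 and the following consequence of (3):

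$$\|\phi(p_s-\hat p_s)\|_s\lesssim\|\omega_s(p_s-\hat p_s)\|_\infty+\|p_s-\hat p_s\|_2.$$

*Empirical bounds.* Let $(\phi_i)$ be the piecewise Legendre orthonormal basis of $\mathbb V$. Then $\sum_i\phi_i^2\lesssim N$ pointwise, and $\mathbb EZ_{\phi_i}^2\lesssim1$ by (4). Summing variances over the basis gives

$$\sup_\phi\big\{|(\mathbb P_n-\mathrm P)Z_\phi|+|(\mathbb P_n-\mathrm P)(Z_\phi U')|\big\}=O_P\big(\sqrt{N/n}\big).$$

Summing over pairs of basis elements gives

$$\sup_\phi\big\{|(\mathbb P_n-\mathrm P)(Z_\phi\phi)|+|(\mathbb P_n-\mathrm P)(\mathbb 1_I\phi^2)|\big\}=O_P\big(N/\sqrt n\big)=o_P(1).$$

Also $\mathbb P_n[\mathbb 1_IU']=O_P(n^{-3/7})$.

*Solving (5).* Write $\hat m-m_N=c_*+\psi$, with $c_*$ constant and $\int\psi=0$. The equation for $\phi=\psi$ reads

$$\mathbb P_n[Z_\psi\psi]=\mathbb P_n[Z_\psi U']-c_*\mathbb P_nZ_\psi.$$

Hence $\|\psi\|_2\le O_P(\varepsilon_n)+o_P(1)|c_*|$. The first equation of (5) gives $|c_*|\le O_P(1)\|\psi\|_2+O_P(\varepsilon_n)$.

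For the homogeneous system, the same inequalities hold without the $\varepsilon_n$ terms. So (5) has a unique solution with probability tending to one, and $|c_*|+\|\psi\|_2=O_P(\varepsilon_n)$. Since $\mathbb P_n[\mathbb 1_I\psi^2]\le O_P(1)\|\psi\|_2^2$, (13) follows.

### C.2 Asymptotic Linearity of $\hat\theta_k$

Let $h_1=h$ and $h_0=h_2=1$. Because $\ell_1$ integrates to zero,

$$\Big|\int\ell_l(\cdot,s)\,q\Big|\lesssim h_l\,w(s)\,\|q\|_{C^1(I_h)}.$$

By (6) and the bound on $\Gamma_s^{-1}$, the coefficients of $a_l(s)$ are $O(h_l)$. With (3), this gives $\|a_l(s)\|_s+\|\alpha_l(\cdot,s)\|_\infty\lesssim h_l$.

On $I_h$, write $m^*=\mathbf x^\top\gamma+r$, where $\gamma=(\bar c,\ h\theta(t),\ h^2m''(t)/2)^\top$ and $|r|\lesssim h^3$. Then

$$F:=\hat M(\hat\gamma-\gamma)=\underbrace{\mathbb P_n[\ell\,r]}_{\textbf{Term I}}+\underbrace{(\mathbb P_n-\mathrm P)[(\ell-\alpha)U]}_{\textbf{Term II}}+\underbrace{\mathbb E[(\ell-\alpha)\xi]}_{\textbf{Term III}}+\underbrace{\mathbb P_n[\alpha(\hat m-m^*)]}_{\textbf{Term IV}}.$$

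We use that $(nh)^{-1/2}=o(h)$, and that $\mathbb E[w(S)p_S(u)]=p_w+O(h)$ on $I_h$.

• **Term I** is $O_P(h^3)$. Since $\ell_1=\kappa_2hwL_h$ and $\int L_hr=\theta_h-\theta(t)$, its coordinate $l=1$ equals $\kappa_2hp_w\{\theta_h-\theta(t)\}+O_P(h^4)$.

• **Term II** is $O_P((nh)^{-1/2})$. Its coordinate $l=1$ equals $\kappa_2h(\mathbb P_n-\mathrm P)[wL_hU]+O_P(hn^{-1/2})$.

• **Term III:** By (4) and (6), for every $q\in\mathcal Q_s$,

$$\mathbb E[\ell_l-\alpha_l\mid S=s]=\int\ell_l(\cdot,s)(p_s-q)-\langle a_l(s),p_s-q\rangle_s.$$

This is $O(h_lD(s))$, so coordinate $l$ of Term III is $O(h_lr_\mu\rho_k)$.

• **Term IV** has coordinate $l$ of order $O_P(h_l\varepsilon_n)$, by (13).

Moreover, $\hat M=p_wM_0+O_P(h)$, where $M_0=(\kappa_{i+j})_{0\le i,j\le2}$ is positive definite and $p_w\gtrsim1$. The middle row of $M_0^{-1}$ is $(0,1/\kappa_2,0)$. Consequently,

$$\hat\theta_k-\theta(t)=\frac{F_1}{\kappa_2hp_w}+O_P(\|F\|),\qquad \|F\|=O_P\big(h^3+(nh)^{-1/2}+\varepsilon_n\big).$$

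By Assumption 1(d), each of $h^3$, $(nh)^{-1/2}$ and $n^{-3/7}$ is $o(\sigma_n)$. This proves (7).

### C.3 Asymptotic Normality of $\hat\theta_k$

Lemma A.1 applies to $wL_hU$. If $r_\mu\rho_k=o(\sigma_n)$, then $\hat\gamma_0-\bar c=o_P(1)$. So $Y^*-\hat\gamma_0=U+o_P(1)$ uniformly over observations with $T\in I_h$. Since $h^3\mathbb P_nL_h^2=O_P(1)$ and $\hat M_{00}=p_w+o_P(1)$, we obtain

$$\hat V_k=h^3\,\mathbb E[(wL_hU)^2]/p_w^2+o_P(1).$$

Now (8) follows from (7). ∎

## Appendix D: Proof of Proposition 4

**Step 1: Uniqueness.** Let $s\in\mathcal S_0$ and $\phi\in L_2(I)$. Suppose that, as distributions on the interior of $I$,

$$\phi\,\bar p_s=\sum_{j=0}^Jc_j\,\partial^j\bar p_s,\qquad J\ge1,\quad c_J\ne0.$$

Let $\bar p_s$ vanish near $u_0$. A distribution vanishing near $u_0$ has a unique primitive vanishing near $u_0$. For an integrable function, this primitive is its integral from $u_0$. Taking $J$ such primitives of both sides gives, for a finite $C'$ and almost every $u$,

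$$|\bar p_s(u)|\le C'\Big|\int_{u_0}^u(1+|\phi|)\,|\bar p_s|\Big|.$$

Since $1+|\phi|$ is integrable, Grönwall's inequality forces $\bar p_s=0$ almost everywhere on $I$. This contradicts $s\in\mathcal S_0$.

Two conclusions follow. Taking $\phi=0$ shows that $\bar p_s,\ldots,\partial^{k-1}\bar p_s$ are linearly independent. Also, if $\phi\bar p_s$ lies in their span, then $\phi$ is almost everywhere constant on $\{\bar p_s\ne0\}$.

**Step 2: The limiting angle.** In this step, norms and projections are built from $(\bar p_s,\bar\omega_s)$. Define the bounded nonnegative quadratic form

$$\mathcal E(\phi)=\mathbb E\big[\mathbb 1_{\{S\in\mathcal S_0\}}\|(1-\Pi_S)(\phi\bar p_S)\|_S^2\big].$$

Suppose $\mathcal E(\phi)=0$. By (10), for each $u\in I$ there is a set of $s\in\mathcal S_0$ of positive probability with $\bar\omega_s(u)\bar p_s(u)\ne0$. For these $s$, continuity makes $\bar p_s$ nonzero near $u$. By Step 1, $\phi$ is almost everywhere constant near each point of $I$, and hence on $I$.

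Now suppose $\int\phi_i=0$, $\|\phi_i\|_2=1$ and $\mathcal E(\phi_i)\to0$. Along a subsequence, $\phi_i$ has a weak limit $\phi$. Weak lower semicontinuity gives $\mathcal E(\phi)=0$. So $\phi$ is a constant with integral zero, that is, $\phi=0$.

The maps $\phi\mapsto\Pi_s(\phi\bar p_s)$ have finite rank and uniformly bounded norms. Dominated convergence thus gives $\mathbb E\|\Pi_S(\phi_i\bar p_S)\|_S^2\to0$. Therefore

$$\int_I\phi_i(u)^2\,\mathbb E\big[\mathbb 1_{\{S\in\mathcal S_0\}}\bar\omega_S(u)^2\bar p_S(u)^2\big]\,du\le\mathcal E(\phi_i)+o(1)\to0,$$

which contradicts (10). Hence $\mathcal E(\phi)\gtrsim\|\phi\|_2^2$ whenever $\int\phi=0$.

**Step 3: Passing to the estimates.** The map $q\mapsto(\omega_sq,q)$ embeds each of our inner product spaces isometrically into the fixed space $L_2(I)\oplus H^{-k}$. Let $s\in\mathcal S_0$ satisfy (9). By (3), the embedded vectors $\partial^j\hat p_s$ converge, and by Step 1 their limits are linearly independent. So $\Gamma_s$ has a nonsingular limit, and the embedded projections converge in operator norm.

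By (3) and (9), the maps $\phi\mapsto(\omega_s\phi\hat p_s,\phi\hat p_s)$ also converge in operator norm, and they are uniformly bounded. Discarding $S\notin\mathcal S_0$ and using dominated convergence,

$$\mathbb E\|(1-\Pi_S)(\phi\hat p_S)\|_S^2\ge\mathcal E(\phi)-o(1)\|\phi\|_2^2$$

uniformly in $\phi$. Step 2 completes the proof. ∎

## Appendix E: Proof of Theorem 5

Put $\tau=r_g+b$ and $B=[-1+2\zeta,1-2\zeta]$, and take $n$ large enough that $\tau+h<\zeta/2$. Let $W$ be $g(S)-\hat g(S)$ plus $b$ times an independent draw from the kernel of $\hat f$. Then $|W|\le\tau$. Since $E$ is independent of $S$,

$$f_b:=\mathbb E\hat f=\mathbb Ef(\cdot-W).$$

The error $e=\hat f-f_b$ is smooth and supported in a fixed compact set. The residual density is bounded, so for every $y$ and $j\le k+1$,

$$\mathbb E|e^{(j)}(y)|^2\lesssim(nb^{2j+1})^{-1}=b^{2(k+1-j)}.$$

The same bound holds for $\mathbb E\|e^{(j)}\|_{L_2(\mathbb R)}^2$. For $j\le k$, it also holds for the mean squared supremum of $|e^{(j)}|$ over any fixed interval of length $2h$. Indeed, this supremum is at most the value at an endpoint plus the integral of $|e^{(j+1)}|$, and $h\lesssim n^{-1/7}\le b$.

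### E.1 Bound on $\rho_k$

Fix $s$ and let $x=g(s)-\hat g(s)$. Define $c_0,\ldots,c_{k-1}$ by the triangular system

$$\sum_{j=0}^ic_j\,\frac{\mathbb E(-W)^{i-j}}{(i-j)!}=\frac{(-x)^i}{i!},\qquad 0\le i<k.\tag{14}$$

By induction, $|c_j|\lesssim\tau^j$.

For a smooth function $F$, expand $F(y-x)$ and $F^{(j)}(y-W)$ about $y$, with integral remainders involving $F^{(k)}$. By (14), all terms of lower order cancel, so

$$F(\cdot-x)-\sum_{j<k}c_j\,\mathbb EF^{(j)}(\cdot-W)=F^{(k)}*\lambda.$$

Here $\lambda$ is a signed measure on $[-\tau,\tau]$ that does not depend on $F$ and has total variation $O(\tau^k)$. The identity extends to distributions by mollification. With $F=f$ and $q=\sum_jc_j\partial^j\hat p_s$, it gives

$$p_s-q=\Big[f^{(k)}*\lambda-\sum_{j<k}c_je^{(j)}\Big](\cdot-\hat g(s)).$$

The first term in brackets has $C^1(B)$ norm $O(\tau^k)$ by Assumption 5(a). By (3), its translates have $H^{-k}$ norm at most a constant times $\|f*\lambda\|_{L_2(\mathbb R)}\lesssim\tau^k$.

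The coefficients $c_j$ do not depend on $\hat f$. So the second term contributes to $D(s)$ a quantity whose root mean square is at most of order $\sum_{j<k}\tau^jb^{k-j}\lesssim\tau^k$. Integrating over $s$ gives $\mathbb E\rho_k^2\lesssim\tau^{2k}$.

### E.2 Verification of Assumptions 3 and 4

By Markov's inequality, there are events of arbitrarily high probability on which

$$\rho_k\lesssim\tau^k,\qquad \|e^{(j)}\|_{L_2(\mathbb R)}\lesssim b^{k+1-j}\quad(j\le k+1).$$

Fix any sequence of realizations in these events. The inequality $\sup F^2\le2\|F\|_{L_2(\mathbb R)}\|F'\|_{L_2(\mathbb R)}$ gives $\sup|e^{(j)}|\to0$ for $j\le k$. Hence $\hat f$ is bounded and $\|\hat f-f\|_{C^k(B)}\to0$, which gives the regularity required in Section 4.1. Bounded variation gives $\|f(\cdot-z)-f\|_{L_2(\mathbb R)}^2\lesssim|z|$. Thus $\|\hat f-f\|_{L_2(\mathbb R)}\to0$, and Assumption 3(c) holds.

For $u\in I$, the set

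$$J_u=\{v\in[0,A]:|u-v|\le1-3\zeta\}$$

is a closed interval of length at least $2\zeta$. Since $r_g<\zeta/2$, Assumption 5(b) gives $\mathbb Ew\ge1/C$. If $w(s)>0$, then $I_h\subset O_s$, and on $|u-t|\le\zeta$ we have $p_s\ge1/C$ and $|\partial p_s|\le C$. This verifies Assumption 3 apart from the Gram bound.

Suppose the best constant in the lower bound of Assumption 4 tends to zero along a subsequence. By the Helly and Arzelà–Ascoli theorems, we may assume that $f\to\bar f$ in $L_2(\mathbb R)$ and in $C^k[-1+\zeta,1-\zeta]$. We may also assume that $\hat g(S)$ converges in law.

Assumption 4 involves $S$ only through the law of $\hat g(S)$. By the quantile representation, we may therefore take $S$ uniform and $\hat g(S)\to\bar g(S)\in[0,A]$ almost surely. Then (9) holds with $\bar p_s=\bar f(\cdot-\bar g(s))$ and $\bar\omega_s=\omega(\cdot-\bar g(s))$.

Each $\bar p_s$ is positive near $\bar g(s)\in I$, and is supported in an interval of length $2+2\zeta<|I|$. So almost every $s$ belongs to $\mathcal S_0$. Since $g(S)$ has the same limit law as $\hat g(S)$, the portmanteau theorem gives $\mathrm P(\bar g(S)\in J_u)\ge1/C$. On this event, $\bar\omega_S(u)\bar p_S(u)\ge1/C$. Thus (10) holds, and Proposition 4 gives a contradiction.

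For the Gram bound, suppose $\lambda_{\min}(\Gamma_{s_n})\to0$ along a subsequence. Extract limits of $f$ and of the numbers $\hat g(s_n)$. The first assertion of Proposition 4, applied on a one-point covariate space, again gives a contradiction.

### E.3 Conclusion

Theorem 3 applies with $\rho_k\lesssim\tau^k$ along every sequence of realizations in the chosen events, and hence uniformly over them. Their probability is arbitrarily close to one, so its conclusions hold unconditionally.

Finally, $\theta_h-\theta(t)=O(h^2)=O(\sigma_n)$, and $b^k=n^{-k/(2k+3)}\le n^{-2/7}\lesssim\sigma_n$. Moreover, $r_\mu b^k=o(\sigma_n)$ if $k\ge3$, $r_\mu\to0$ or $nh^7\to0$. ∎

## Appendix F: Proof of Theorem 6

We hide an oscillation in the noise density and let it interact with an oscillation in the confounding function.

Let $S$ be uniform on $[0,1]$ and $Y$ be binary. Take $\hat\mu=1/2$ and $\hat g(s)=\zeta/4+(A-\zeta/2)s$. Let $f_0$ be an even $C^\infty$ density that is positive exactly on $(-1,1)$. Put

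$$j_0=\lceil2/a\rceil,\qquad \Omega=\pi j_0/r_g,\qquad \varepsilon=\tfrac12\Omega^{-(k+1)}.$$

Let $X$ be the sum of $j_0$ independent uniform variables on $[-\pi/\Omega,\pi/\Omega]$, and let $\nu$ be its law. Then $|X|\le r_g$. The characteristic function of $X$ has zeros of order $j_0$ at $\Omega$ and $2\Omega$, so $\mathbb E[X^je^{\mathrm il\Omega X}]=0$ for $j<j_0$ and $l=1,2$. Taylor expansion of $f_0$ gives

$$\sup_y\big|\mathbb E\big[f_0(y-X)e^{\mathrm il\Omega X}\big]\big|\lesssim r_g^{j_0}\le n^{-2},\qquad l=1,2.\tag{15}$$

For a function $x(\cdot)$ as in Lemma A.2, set $g=\hat g+x$ and define two models by

$$f_\pm(y)=f_0(y)\{1\pm\varepsilon\sin\Omega y\},\qquad \mu_\pm(u,s)=\frac12+\frac{r_\mu}4\Big\{\cos\Omega(g(s)-t)\mp\frac\varepsilon2\sin\Omega(u-t)\Big\}.$$

**Both models are admissible.** The functions $f_\pm$ are densities because $f_0$ is even. They are at least $f_0/2$ and have uniformly bounded $C^{k+1}$ norms. Assumption 5(b) holds once $r_g\le\zeta/4$. The regressions are additive, take values in $[3/16,13/16]$, and satisfy $|\mu_\pm(t,s)-1/2|\le r_\mu$. Their first three derivatives are bounded because $k\ge2$.

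**The targets are separated.** The derivative effects do not depend on $x(\cdot)$. They differ by

$$\frac{r_\mu\varepsilon\Omega}4=\frac{r_\mu r_g^k}{8(\pi j_0)^k}.$$

**The averaged laws are close.** Fix $s$, and let $G=\hat g(s)+X$ and $H(u)=\mathbb Ef_0(u-G)$. By (15), the conditional density of $T$ under either averaged law $\bar{\mathrm P}_\pm$ is $H+O(n^{-2})$. The conditional density of $(T,Y)$ at $(u,1)$ is

$$\mathbb E\Big[f_0(u-G)\{1\pm\varepsilon\sin\Omega(u-G)\}\Big\{\frac12+\frac{r_\mu}4\cos\Omega(G-t)\mp\frac{r_\mu\varepsilon}8\sin\Omega(u-t)\Big\}\Big].$$

We expand it using

$$2\sin\Omega(u-G)\cos\Omega(G-t)=\sin\Omega(u-t)+\sin\Omega(u+t-2G).$$

By (15), every term that oscillates in $G$ is $O(n^{-2})$. The two remaining multiples of $H(u)\sin\Omega(u-t)$ cancel. The density is therefore $H/2+O(n^{-2})$ for both signs.

All these densities are supported in a fixed bounded interval. Hence $\bar{\mathrm P}_+^{2n}$ and $\bar{\mathrm P}_-^{2n}$ are within $O(1/n)$ in total variation. Lemma A.2 and the testing bound give the term $r_\mu r_g^k$.

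For the term $n^{-2/7}$, take $g=\hat g$ and $f=f_0$, and compare $\mu=1/2$ with (12). The treatment density is bounded, so the Kullback–Leibler divergence is again $O(c_0^2)$. Taking the larger of the two bounds completes the proof. ∎
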